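# Depth Removes the Freezing Bias: Universality and Optimal Interpolation with One Frozen Attention Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing the query and key matrices can stabilize federated training of attention models, but it incurs a *freezing bias*: the loss that no choice of value matrices can remove. We show that this bias disappears in deep softmax attention. We study residual networks whose layers share one frozen head and train only their value matrices, with no feed-forward blocks, positional encodings or added width. When the width is at least twice the head dimension plus three, we classify the frozen kernels completely. Every nonzero kernel approximates, in $L^q$, every map with the symmetries of attention. The only exception is an antisymmetric kernel on sequences of two tokens. For standard head sizes, we further show that $32M/d+20$ such layers of width $d$ interpolate almost every dataset of $M$ tokens exactly, while fully trained attention needs at least $M/(4d)$ layers. Finally, we exhibit a sub-block of the value matrices on which the deep network is affine and can fit arbitrary labels. Federated averaging on this block converges linearly to zero training loss, with no warm-up and no bound on client heterogeneity.

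## 1 Introduction

Federated averaging (McMahan et al., 2017) trains a shared model from local updates, which can disagree strongly when clients hold different data. For attention models, Du et al. (2026) proposed FedFrozen. It trains all parameters during a warm-up, then freezes the query/key block and continues with the value block alone. Their error bound contains a freezing bias, which compares the best loss under the frozen kernel with the best loss over all kernels. The purpose of the warm-up is to reduce this bias.

That analysis concerns a single linear-attention layer, and it does not show that the bias becomes small. The method itself is run on deep softmax networks, whose analysis is left open. Depth changes the question, because the values of one layer determine the queries and keys of the next. We ask which frozen kernels limit a deep softmax network, and by how much.

Most expressivity results use resources that this question excludes. The universality theorems of Yun et al. (2020) and Cheng et al. (2025b), and the memorization bounds of Kajitsuka and Sato (2025), use feed-forward layers. Hu et al. (2025) dispense with these layers but choose the query and key weights freely. Dong et al. (2025) prove universality with frozen random queries and keys, using many heads as random features together with an MLP. Other frozen models are programmed through an embedding or a prompt (Liu et al., 2026; Hsu and Lai, 2026).

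The closest work is control-theoretic. Agrachev and Letrouit (2024) prove that generic equivariant layers interpolate finite datasets, and ask about softmax attention. Marcotte and Bruna (2026) establish universal interpolation for residual self-attention, where two randomly sampled fixed blocks suffice. They raise the trade-off between the number of fixed generators and the required depth as a further question. They compose fixed blocks while we train values, so neither setting contains the other. We advance in three respects: we treat every individual kernel, we approximate on whole distributions, and we obtain the optimal order of depth. Approximation does not follow from interpolation in general (Cheng et al., 2025a).

Our starting point is that a head reads only a few coordinates of the residual stream when it forms its scores. The other coordinates can serve as registers, even though they are already filled with data. We compute with them using the commutator device of Ben-Or and Cleve (1992). Generating a large class of maps from shears is in the spirit of Andersén and Lempert (1992), and our last step adapts the quantize-and-encode scheme of Park et al. (2021). The main new step shows that the powers and derivatives of one softmax matrix generate arbitrary equivariant shears.

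We make three contributions. First, we determine exactly which low-rank frozen kernels are universal, and deduce that the freezing bias vanishes with depth. This extends to layer-dependent kernels and, with three extra coordinates, to kernels of any rank. Second, we show that freezing costs at most a constant factor in the depth needed for exact interpolation. Third, we give a frozen-kernel federated procedure whose training error has no bias term and no drift term.

**Notation:** $\mathbf 1$ is the all-ones vector and $e_j$ is a standard basis vector. A matrix $X$ has rows $x_i^\top$ and columns $x^c$. For a function $h$ of $X$, $\partial_c h[u]$ is its derivative when column $c$ moves in direction $u$. An assignment such as $z\leftarrow z+g$ denotes the map that changes column $z$ and fixes the others. "Almost every" refers to Lebesgue measure.

## 2 Methodology

### 2.1 Problem Formulation

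An input is a sequence $X\in\mathbb R^{n\times d}$ of $n\ge2$ tokens. Frozen matrices $W^Q,W^K\in\mathbb R^{d\times d_k}$ define the **kernel** $A=W^Q(W^K)^\top/\sqrt{d_k}$. A layer is
$$
T_V(X)=X+S(X)XV,\qquad S(X)=\operatorname{softmax}(XAX^\top),\tag{1}
$$
where the softmax acts on rows and $V\in\mathbb R^{d\times d}$ combines the value and output projections. A **frozen network** of depth $L$ is a composition $\mathcal T=T_{V_L}\circ\cdots\circ T_{V_1}$.

Let $\mathcal G$ be the group of matrices $\pm P$, where $P$ is an $n\times n$ permutation matrix. A map $F$ is **equivariant** if $F(\gamma X)=\gamma F(X)$ for all $\gamma\in\mathcal G$. Since $S(\gamma X)=\gamma S(X)\gamma^{-1}$, every softmax attention network without bias vectors is equivariant, whatever its kernels and number of heads.

Given $K$ clients with distributions $\mathcal D_k$ and weights $p_k$, the risk of a map $F$ is $f(F)=\sum_kp_k\,\mathbb E_{\mathcal D_k}\,\ell(F(X),y)$. Following Du et al. (2026), we define the kernel profile and the freezing bias, now at depth $L$:
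$$
h_L(A)=\inf_{V_1,\dots,V_L}f(\mathcal T),\qquad \operatorname{Bias}_L(A)=h_L(A)-f^\star .
$$
Here $f^\star$ is the infimum of $f$ over all continuous equivariant maps. This benchmark includes fully trained attention networks of every size.

The number of available registers is
$$
\nu(A)=\dim(\ker A\cap\ker A^\top)\ \ge\ d-2d_k .
$$
For any $p\ge d-\nu(A)$, an orthogonal change of token coordinates gives
$$
A=A_0\oplus0,\qquad A_0\in\mathbb R^{p\times p}.\tag{2}
$$
This change preserves the form (1) and the rank of $V$. The matrix $S$ then depends only on the first $p$ columns of $X$. We denote these by $Y$ and call the other columns **invisible**. If $A\neq0$, we choose the first $p$ basis vectors outside $\ker A$, so that $A_0$ has no zero column.

### 2.2 Algorithm Design

Suppose the clients hold $N$ sequences, with $M=Nn$ tokens in total. Fix an integer $b\geq1$ with $2b\le\nu(A)$, and write $X=(Y,U,Z)$, where $U$ and $Z$ each consist of $b$ invisible columns. Let $\Lambda$ be a *routing matrix*: a 0/1 matrix that sends the first few columns of $U$, at least one, to distinct columns of $Y$.

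Set $J=\lceil M/b\rceil+1$. A **write block** consists of the following $2J+1$ layers:
$$
\begin{aligned}
Z&\leftarrow Z+S(Y)(Z+U\Theta_j), && j=1,\dots,J,\\
Y&\leftarrow Y+S(Y)U\Lambda,\\
Z&\leftarrow Z+S(Y)(Z+U\Theta_j), && j=J+1,\dots,2J.
\end{aligned}\tag{3}
$$
Each has the form (1) with $\operatorname{rank}V\le b$. The trainable parameter is $\theta=(\Theta_1,\dots,\Theta_{2J})$, with $\Theta_j\in\mathbb R^{b\times b}$. No attention matrix depends on $\theta$, so the final register $Z_s(\theta)$ of sequence $s$ is affine in $\theta$.

Client $k$ holds a nonempty index set $I_k$ with labels $y_s\in\mathbb R^{n\times b}$. We put
$$
F_k(\theta)=\frac1{2|I_k|}\sum_{s\in I_k}\|Z_s(\theta)-y_s\|_F^2,\qquad p_k=\frac{|I_k|}N,\qquad \hat f=\sum_kp_kF_k .
$$

> **Algorithm 1: Federated training of a write block**
>
> **Require:** frozen kernel $A$, step size $\eta$, local steps $E$, initial point $\theta^0$.
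> 1. The server fixes the coordinates (2) and the layers (3).
> 2. For $t=0,1,\dots$:
>    - Each client $k$ takes $E$ gradient steps of size $\eta$ on $F_k$ from $\theta^t$, and returns $\theta_k^t$.
>    - The server sets $\theta^{t+1}=\sum_kp_k\theta_k^t$.

## 3 Theoretical Analysis

We first treat the population risk, then the depth needed on finite data, and finally Algorithm 1. One condition on the kernel governs all three results.

**Assumption 1 (Nondegenerate kernel).** $A\ne0$. If $n=2$, then also $A+A^\top\ne0$.

### 3.1 Population Risk: The Freezing Bias Vanishes

**Theorem 1.** *Let $\nu(A)\ge3$, which holds whenever $d\ge2d_k+3$. Let $1\le q<\infty$, and let $X$ be a bounded random sequence with a density. The following are equivalent.*

1. *Assumption 1 holds.*
2. *For every Borel equivariant $F:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ with $\mathbb E\|F(X)\|_F^q<\infty$ and every $\varepsilon>0$, some frozen network satisfies $\mathbb E\|\mathcal T(X)-F(X)\|_F^q<\varepsilon$.*

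*When they hold, value matrices of rank at most one suffice.*

The kernel need not be random or related to the task. It may have rank one and arbitrarily small norm. To pass from approximation to risk, we use the following conditions.

**Assumption 2.** Under each $\mathcal D_k$, the input is bounded and has a density. The loss is nonnegative and $f(0)<\infty$. It is either the squared loss or Lipschitz in its first argument, uniformly in $y$.

**Corollary 1.** *If $\nu(A)\ge3$ and Assumptions 1 and 2 hold, then $\operatorname{Bias}_L(A)$ decreases to $0$ as $L\to\infty$.*

Thus the limiting profile is the same for all kernels covered by the corollary, and a warm-up cannot improve it. Neither kernel sharing nor low rank is essential.

**Corollary 2.** *Let $X$ and $q$ be as in Theorem 1. Statement 2 also holds in each of the following settings.*

*(a) Layer $l$ has its own frozen kernel $A_l$, and the sequence $(A_l)$ has a cluster point $A$ that satisfies Assumption 1 and $\nu(A)\ge3$.*

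*(b) The network has width $d+3$, receives $[X,0]$ and outputs its first $d$ columns. Its kernel has any rank, and the leading $d\times d$ block of the kernel satisfies Assumption 1.*

For $d\ge2d_k+3$, part (a) holds almost surely under i.i.d. Gaussian initialization. If also $n\ge3$, it holds for every bounded sequence of kernels that does not tend to zero. Multi-head layers are covered by setting the values of all other heads to zero.

### 3.2 Finite Data: Interpolation at Optimal Depth

**Theorem 2.** *Let Assumption 1 hold, and let $b\ge1$ be an integer with $2b\le\nu(A)$. For almost every input $(X_1,\dots,X_N)$ and almost every target $(X_1^\star,\dots,X_N^\star)$, there is a frozen network with $\mathcal T(X_s)=X_s^\star$ for all $s$. Its value matrices have rank at most $b$, and its depth is*
$$
L=\Big\lceil\frac db\Big\rceil\Big(2\Big\lceil\frac Mb\Big\rceil+3\Big),\qquad M=Nn .
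$$
*If $d\ge4d_k+2$, one can achieve $L\le32M/d+20$.*

*Conversely, fix any inputs. A smoothly parametrized network with at most $4d^2$ parameters per layer reaches only a null set of targets when $L<M/(4d)$.*

The lower bound applies to standard multi-head attention with all four projections trained. For $d\ge4d_k+2$, the interpolation depth is therefore $\Theta(1+M/d)$ both with and without freezing. The reachable targets are dense, so at this depth the infimum of the empirical squared loss is zero for every target.

### 3.3 End-to-end Guarantee without Warm-up

**Theorem 3.** *Let Assumption 1 hold and let $2b\le\nu(A)$. For almost every input $(X_1,\dots,X_N)$, there are constants $0<\mu\le\beta$ with the following property. For all labels, every division of the data among clients, every $E\ge1$ and every $0<\eta\le1/\beta$, Algorithm 1 satisfies*
$$
\hat f(\theta^t)\le\frac\beta\mu\,(1-\eta\mu)^{2t}\,\hat f(\theta^0).
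$$

The one-layer bound of Du et al. (2026, Proposition 1) is the sum of a freezing bias, a geometric term and a constant. For the training loss of a write block, only a geometric term remains. The block has at most $2Mb+4b^2$ trainable parameters and fits $Mb$ label entries.

## 4 Conclusion

In deep softmax attention, training the values compensates for any nondegenerate frozen head of standard size. The freezing bias tends to zero with depth, and exact interpolation needs the same order of depth as with trained kernels.

Several limits remain. Theorem 1 gives no rate, and we do not settle full-rank kernels at the input width. Theorems 2 and 3 use a kernel shared across layers. We do not bound the size of the value matrices or the ratio $\beta/\mu$, and both may be very large. Normalization layers and causal masks are not covered. A warm-up may therefore still help at a fixed depth or through better conditioning, and quantifying that benefit is a natural next problem.

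# Appendix

## A Proofs

We use the coordinates (2), and all lemmas assume Assumption 1. A nonzero real-analytic function on a Euclidean space vanishes only on a closed null set. We use this repeatedly to satisfy finitely many nonvanishing conditions at once.

The matrix $S=S(Y)$ is stochastic with positive entries. Its eigenvalue $1$ is therefore simple, and it has a positive stationary distribution $\pi=\pi(Y)$. Both $S$ and $\pi$ are analytic in $Y$, and $S^j\to\Pi:=\mathbf 1\pi^\top$ locally uniformly.

Translating all tokens by $Ra$, where $a\in\mathbb R^p$, gives within each row
$$
S(Y+R\mathbf 1a^\top)_{ij}\ \propto\ \exp\big(y_i^\top A_0y_j+R\,a^\top A_0y_j\big).\tag{4}
$$
If $j$ is the unique maximizer of $a^\top A_0y_j$, then, using $\pi^\top=\pi^\top S$,
$$
S(Y+R\mathbf 1a^\top)\to\mathbf 1e_j^\top,\qquad\pi(Y+R\mathbf 1a^\top)\to e_j\qquad(R\to\infty).\tag{5}
$$
In particular, the closed convex hull of the range of $\pi$ is the whole probability simplex.

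### A.1 Proof of Theorem 1

Fix $a$ with $a_1\ne0$ and $A_0^\top a\ne0$.

**Lemma 1.** *The analytic function $\Delta(Y)=\det[Sy^1,S^2y^1,\dots,S^ny^1]$ is not identically zero.*

*Proof.* We have $\Delta=\det S\cdot\det[y^1,Sy^1,\dots,S^{n-1}y^1]$, so it suffices to treat each factor.

*The first factor.* Let $G_m=(e^{y_i^\top A_0y_j})_{i,j\le m}$. Then $S$ is invertible exactly when $G_n$ is. If $G_m$ is invertible and $y=y_{m+1}$, the Schur complement formula gives
$$
\frac{\det G_{m+1}}{\det G_m}=e^{y^\top A_0y}-\sum_{i,j\le m}(G_m^{-1})_{ij}\,e^{y^\top(A_0y_i+A_0^\top y_j)}.\tag{6}
$$
If $A_0+A_0^\top\neq0$, the first term equals $e^{\pm t^2}$ on a suitable line through the origin. This is not a finite combination of real exponentials, so (6) is not identically zero. Induction from $m=1$ applies.

If $A_0$ is antisymmetric, then $n\ge3$, and we start from
$$
\det G_3=2\cosh\big((y_2-y_1)^\top A_0(y_3-y_1)\big)-2\not\equiv0 .
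$$
In the inductive step, choose $y_1,\dots,y_m$ so that, in addition, the vectors $A_0(y_i-y_j)$ with $i\ne j$ are distinct and nonzero. Since $G_m$ is not diagonal, $G_m^{-1}$ has a nonzero off-diagonal entry. The corresponding exponential in (6) cannot cancel.

*The second factor.* For $u_1,\dots,u_n\in\mathbb R^p$, put $C_{ij}=e^{u_i^\top A_0(u_j-u_1)}$. Let $d_m$ be the determinant with rows $(u_{i1},C_{i1},\dots,C_{i,m-1})$ for $i\le m$. Thus $d_1=u_{11}$.

For $m\ge2$, the vector $u_m$ occurs only in the last row. The entries of that row are linearly independent functions of $u_m$ when $A_0u_1,\dots,A_0u_{m-1}$ are distinct, and the last entry has cofactor $d_{m-1}$. By induction, no $d_m$ vanishes identically. Choose the $u_i$ so that all $d_m\ne0$ and $a^\top A_0u_1>\dots>a^\top A_0u_n$.

Set $y_i=u_i+Ra$ and $\omega_j=e^{Ra^\top A_0(u_j-u_1)}$. By (4), as $R\to\infty$,
$$
S_{ij}=(C_{ij}+o(1))\,\omega_j,\qquad \omega_{j+1}/\omega_j\to0 .
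$$
Suppose the second factor vanishes for all $R$. Then the annihilator of the vectors $S^jy^1$ is a nonzero $S^\top$-invariant subspace. It contains a complex unit vector $\zeta$ with $\zeta^\top S=\lambda\zeta^\top$ and $\zeta^\top y^1=0$, as in the test of Hautus (1969). For large $R$ we have $\lambda\ne1$, because $\pi^\top y^1=Ra_1+O(1)$. Hence $\zeta^\top\mathbf 1=0$, and
$$
\sum_i\zeta_iu_{i1}=0,\qquad\sum_i\zeta_i\,(C_{ij}+o(1))=\frac{\lambda}{\omega_j}\,\zeta_j\quad(1\le j\le n).
$$
Pass to a subsequence on which $\zeta$ converges and each $|\lambda|/\omega_j$ converges in $[0,\infty]$. Let $m$ be the first index with a nonzero limit, or $m=n$ if there is none. The limits are $0$ for $j<m$ and $\infty$ for $j>m$. The limiting unit vector is therefore supported on the first $m$ coordinates, and it annihilates every column of the matrix defining $d_m$. This contradicts $d_m\ne0$. ∎

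For the rest of this subsection, take $p=d-3$ and write $X=(Y,v,z,w)$. Put $B=(Y,v)$ and $\Omega=\{B:\Delta(Y)\ne0\}$. The set $\Omega$ is open, $\mathcal G$-invariant and of full measure.

Let $\mathcal N$ be the set of frozen networks whose value matrices have rank at most one. Its closure $\overline{\mathcal N}$ under locally uniform convergence is closed under composition.

Let $\mathcal M$ be the set of continuous functions $g:\mathbb R^{n\times(p+1)}\to\mathbb R^n$ such that the shear $z\leftarrow z+tg(B)$ lies in $\overline{\mathcal N}$ for every $t\in\mathbb R$. It is a linear space of equivariant functions, closed under locally uniform limits. Exchanging $z$ and $w$ preserves $\mathcal N$, so the same shears are available on $w$. Write $\mathcal M^{\rm an}$ for the analytic members of $\mathcal M$. For $g\in\mathcal M^{\rm an}$ and a column $c$ of $B$, define the **derivation**
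$$
D_{c,g}h=\partial_ch[Sg].
$$

**Lemma 2.** *The space $\mathcal M^{\rm an}$ contains $Sx^c$ for every column $x^c$ of $B$. If it contains $g$ and $h$, then it contains $Sg$, $(\pi^\top g)\mathbf 1$ and $D_{c,g}h$.*

*Proof.* The map $z\leftarrow z+tSx^c$ is a single layer, which proves the first claim.

Suppose $P(B)$ is a matrix function for which both maps $z\leftarrow z\pm P(B)w$ lie in $\overline{\mathcal N}$. The sequence
$$
z\leftarrow z-Pw,\qquad w\leftarrow w+tg,\qquad z\leftarrow z+Pw,\qquad w\leftarrow w-tg
$$
restores $w$ and adds $tPg$ to $z$. Hence $Pg\in\mathcal M$. Taking $P=S$ gives $Sg\in\mathcal M$. Iterating and passing to the limit gives $\Pi g\in\mathcal M$.

Next consider the sequence
$$
z\leftarrow z-h(B)/\epsilon,\qquad x^c\leftarrow x^c+\epsilon Sw,\qquad z\leftarrow z+h(B)/\epsilon ,
$$
whose last step reads the updated $B$. As $\epsilon\to0$, it converges locally uniformly to $z\leftarrow z+\partial_ch[Sw]$. Replacing $h$ by $-h$ gives the opposite sign. The preceding paragraph, with $Pw=\partial_ch[Sw]$, now gives $D_{c,g}h\in\mathcal M$. All the functions obtained are analytic. ∎

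At any $B\in\Omega$, the matrix $S$ is invertible and the vectors $g(B)$, $g\in\mathcal M^{\rm an}$, fill $\mathbb R^n$. The derivations therefore span the tangent space at $B$.

**Lemma 3.** *Let $\mathcal V$ be a set of analytic scalar functions that vanish at a point $B_0\in\Omega$. Suppose each derivation maps each member of $\mathcal V$ to a finite combination of members of $\mathcal V$ with analytic coefficients. Then all members of $\mathcal V$ vanish identically.*

*Proof.* Suppose all members are $O(\|B-B_0\|^j)$, which is true for $j=1$. Then so are their images under the derivations. Finitely many derivations form a frame near $B_0$, so the gradients are also $O(\|B-B_0\|^j)$. The members are thus $O(\|B-B_0\|^{j+1})$. By induction, their Taylor series at $B_0$ vanish. ∎

**Lemma 4.** *The space $\mathcal M$ contains every continuous equivariant function with compact support in $\Omega$.*

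*Proof.* We use four linear spaces of analytic functions of $B$:
$$
\begin{aligned}
\mathcal S&=\{\text{scalar }\phi:\ \phi\mathbf 1\in\mathcal M\}, &
\mathcal R&=\{\text{scalar }\rho:\ \rho\,\mathcal S\subseteq\mathcal S\},\\
\mathcal E&=\{\mathbb R^n\text{-valued }H:\ \mathcal S H\subseteq\mathcal M\}, &
\mathcal F&=\{\mathbb R^n\text{-valued }r:\ r^\top\mathcal M^{\rm an}\subseteq\mathcal S\}.
\end{aligned}
$$
The derivations preserve $\mathcal S$ by Lemma 2. They preserve the other three spaces by the product rule. For example, $\phi\,DH=D(\phi H)-(D\phi)H$.

We have $\mathbf 1\in\mathcal E$, $\pi\in\mathcal F$ and $\pi^\top v=\pi^\top Sv\in\mathcal S$. Let $\tau$ denote differentiation along the translation $Y\mapsto Y+R\mathbf 1a^\top$. Since $S\mathbf 1=\mathbf 1$, every $\phi\in\mathcal S$ satisfies $\phi\,\tau h=\sum_{c\le p}a_cD_{c,\phi\mathbf 1}h$. Hence
$$
(\tau S)v\in\mathcal E,\qquad(\tau\pi)^\top v\in\mathcal R .
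$$
The second function is nonconstant: $\pi$ is positive but approaches a vertex in (5), so $\tau\pi\not\equiv0$.

The space $\mathcal R$ is an algebra containing the constants. Its members are $\mathcal G$-invariant, because both $(\pi^\top v)\mathbf 1$ and $\rho\,(\pi^\top v)\mathbf 1$ are equivariant.

*Step 1: at every $B\in\Omega$, the values of $\mathcal F$ fill $\mathbb R^n$, and so do the values of $\mathcal E$.*

Suppose $\xi$ is orthogonal to all values of $\mathcal F$ at $B$. Lemma 3, applied to $\xi^\top\mathcal F$, gives $\xi^\top\pi\equiv0$. Then $\xi=0$ by (5).

Suppose $\xi$ is orthogonal to all values of $\mathcal E$ at $B$. Lemma 3 gives $\xi^\top\mathbf 1=0$ and $\xi^\top\tau S\equiv0$. So $\xi^\top S(Y+R\mathbf 1a^\top)$ does not depend on $R$. For almost every $Y$ it tends to zero by (5), and $S(Y)$ is invertible. Hence $\xi=0$.

*Step 2: if $B\in\Omega$, $B'$ is any point, and $\rho(B)=\rho(B')$ for all $\rho\in\mathcal R$, then $B'\in\mathcal GB$.*

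We first claim that, for $g\in\mathcal M^{\rm an}$,
$$
g(B')=0\ \Longrightarrow\ g(B)=0.\tag{7}
$$
If this fails for some $g$, Step 1 gives $\phi=r^\top g\in\mathcal S$ with $\phi(B')=0$ and $\phi(B)=1$. For $H\in\mathcal E$ and $\rho\in\mathcal R$, the function $D_{c,\phi H}\rho$ lies in $\mathcal R$ and vanishes at $B'$. It therefore vanishes at $B$. Since $H(B)$ is arbitrary, every $\rho\in\mathcal R$ has zero gradient at $B$. Apply Lemma 3 to the set of all functions $D\rho$, with $D$ a derivation and $\rho\in\mathcal R$. It shows that every $\rho$ has zero gradient on $\Omega$ and is constant. This is a contradiction, so (7) holds.

By (7), $g(B')\mapsto g(B)$ is a well-defined linear map from a subspace of $\mathbb R^n$ onto $\mathbb R^n$. So there is an invertible matrix $Q$ with
$$
g(B')=Q\,g(B)\qquad\text{for all }g\in\mathcal M^{\rm an}.
$$
Applying this to $Sg$ gives $S(B')Q=QS(B)$, so $S(B')$ is invertible. Applying it to each $Sx^c$ gives $S(B')B'=QS(B)B=S(B')QB$. Thus $B'=QB$.

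For $h\in\mathcal M^{\rm an}$ and $W\in\mathbb R^{n\times(p+1)}$, put $\delta_h(W)=h(QW)-Qh(W)$. All these functions vanish at $W=B$, and the chain rule gives
$$
(D_{c,g}\delta_h)(W)=\delta_{D_{c,g}h}(W)-(\partial_ch)(QW)\big[\delta_{Sg}(W)\big].
$$
Lemma 3, applied to their components, shows that $\delta_h\equiv0$ for every $h$.

Take $h=(\pi^\top v)\mathbf 1$. Then $Q\mathbf 1=\kappa\mathbf 1$ for some $\kappa\ne0$, and $Q^\top\pi(QY)=\kappa\,\pi(Y)$ for all $Y$. So $Q^\top/\kappa$ maps the range of $\pi$ onto itself. It therefore maps the simplex onto itself, and $Q/\kappa$ is a permutation matrix. Taking $h=Sv$ now gives $S(\kappa Y)=S(Y)$ for all $Y$, that is,
$$
(\kappa^2-1)\,y_i^\top A_0(y_j-y_l)\equiv0 .
$$
Hence $\kappa=\pm1$ and $Q\in\mathcal G$.

*Step 3: density.*

By the Stone–Weierstrass theorem, the closure of $\mathcal R$ on a compact set contains every continuous function that agrees at each pair of points not separated by $\mathcal R$. By Step 2, this includes every invariant continuous $\chi$ with compact support in $\Omega$. Since $\rho\phi H\in\mathcal M$ for $\rho\in\mathcal R$, $\phi\in\mathcal S$ and $H\in\mathcal E$, we obtain $\chi\phi H\in\mathcal M$.

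At each point of $\Omega$, some $\phi=\pi^\top g\in\mathcal S$ is nonzero. By Step 1, there are functions $\phi H_1,\dots,\phi H_n$ whose values there form a basis. They are equivariant, so they form a basis on an invariant open neighborhood. On that neighborhood, every continuous equivariant function is a combination of them with continuous invariant coefficients. An invariant partition of unity now writes any function in the statement as a finite sum of terms $\chi\phi H$. ∎

We next pass to random inputs. Write $X\rightsquigarrow X'$ if $X'$ is an $L^q$ limit of variables $\mathcal T(X)$ with $\mathcal T\in\mathcal N$. Every network is continuous and satisfies $\|\mathcal T(X)\|_F\le C_{\mathcal T}\|X\|_F$, because $S$ is stochastic. Networks therefore preserve $L^q$ convergence, and $\rightsquigarrow$ is transitive. Call $X$ **admissible** if it is bounded and its block $Y$ has a density.

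**Lemma 5.** *If $X$ is admissible, each of the following operations yields an admissible $X'$ with $X\rightsquigarrow X'$. The same holds after any permutation of the roles of $v,z,w$.*

1. *(Add.) $z\leftarrow z+g(B)$, where $g$ is Borel and equivariant and $g(B)$ is bounded.*
2. *(Erase.) $z\leftarrow0$.*
3. *(Overwrite.) $x^c\leftarrow\psi(B)+\kappa x^c$ together with $z\leftarrow0$. Here $x^c$ is a column of $B$, $\kappa\ne0$, $\psi$ is Borel and equivariant, and $\psi(B)$ takes finitely many values.*

*Proof.* Each output is bounded. Its block $Y$ is the image of the old one under one of finitely many invertible affine maps, so it has a density.

(1) Average the law of $B$ over $\mathcal G$. The resulting measure is carried by $\Omega$, so $g$ is an $L^q$ limit, for this measure, of continuous functions $g_j$ with compact support in $\Omega$. Replacing $g_j$ by $|\mathcal G|^{-1}\sum_\gamma\gamma^{-1}g_j(\gamma\,\cdot)$ makes it equivariant and does not increase the error. Now apply Lemma 4.

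(2) Fix a nilpotent matrix $N_0$ with kernel $\mathbb R\mathbf 1$, and a vector $u$ outside its range. Put
$$
C(Y)=(N_0+u\pi^\top)(I-S+\Pi)^{-1}.
$$
Both factors are invertible and continuous for all $Y$. Since $(I-S+\Pi)^{-1}(I-S)=I-\Pi$, we have $C(I-S)=N_0$.

Use this formula on the set $\{0<Y_{11}<|Y_{21}|<\dots<|Y_{n1}|\}$. The $\mathcal G$-translates of this set are disjoint and cover almost every $Y$. Extend $C$ to them by $C(\gamma Y)=\gamma C(Y)\gamma^{-1}$, and put $C=I$ elsewhere. Then $C^{\pm1}$ are bounded on bounded sets, and $C(I-S)$ is almost surely nilpotent.

Whitehead's identity states that
$$
\begin{pmatrix}I&C\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-C^{-1}&I\end{pmatrix}\begin{pmatrix}I&C\\0&I\end{pmatrix}=\begin{pmatrix}0&C\\-C^{-1}&0\end{pmatrix}.
$$
Using it once with $-I$ and once with $C$, we obtain $(z,w)\leftarrow(Cz,C^{-1}w)$ from six Add operations. Apply the layer $z\leftarrow z-Sz$ followed by this map, $n$ times in all. The result is $(0,C^{-n}w)$. The same map with $C^{-n}$ in place of $C$ then gives $(0,w)$.

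(3) Erase $z$. Add $S^{-1}\big(\psi(B)+(\kappa-1)x^c\big)$ to $z$ on the invariant event $\|S^{-1}\|_{\rm op}\le j$, and add zero elsewhere. Apply the layer $x^c\leftarrow x^c+Sz$. The state is admissible by the argument that opened this proof, so we may erase $z$ again. The outputs are bounded uniformly in $j$. By Lemma 1, they converge almost surely to the required variable as $j\to\infty$. ∎

**Proof of Theorem 1.** If Assumption 1 fails, all rows of $S$ are equal. This is clear when $A=0$. When $n=2$ and $A$ is antisymmetric, the score rows are $(0,\alpha)$ and $(-\alpha,0)$ with $\alpha=x_1^\top Ax_2$, and they have the same softmax. Every network then preserves $x_1-x_2$, so the zero map cannot be approximated.

Now let Assumption 1 hold. We prove statement 2 for every admissible $X$. We may assume that $F$ is continuous: first clip its entries symmetrically, then approximate and average over $\mathcal G$ as in Lemma 5(1).

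Fix $\delta>0$. Let $\operatorname{rd}$ denote entrywise rounding to the nearest integer, with ties rounded away from zero. It is equivariant. Define
$$
\hat X=\big(Y,\ v,\ \delta\operatorname{rd}(z/\delta),\ \delta\operatorname{rd}(w/\delta)\big).
$$

*Encoding.* Two Add operations give
$$
v\leftarrow v+R\operatorname{rd}(z/\delta)+R^2\operatorname{rd}(w/\delta).
$$
Choose $R$ so large that the original columns satisfy $|v|<R/2$ and $|v+R\operatorname{rd}(z/\delta)|<R^2/2$ entrywise. Two successive roundings then recover the three summands from the new column. Thus $\hat X$ is a Borel equivariant function of the current $B$.

*Writing the columns of $B$.* For each column $x^c$ of $B$ in turn, apply Overwrite in the form
$$
x^c\leftarrow\delta\operatorname{rd}\big(F^c(\hat X)/\delta\big)+\kappa x^c .
$$
Here $F^c$ is column $c$ of $F$, and $\kappa>0$ is so small that $|\kappa x^c|<\delta/2$ entrywise. The old column is recovered from the new one by $x\mapsto(x-\delta\operatorname{rd}(x/\delta))/\kappa$. So $\hat X$ remains a Borel equivariant function of the current $B$, as the next step requires.

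*Writing the last two columns.* Erase $z$ and $w$, and add to them the corresponding columns of $F(\hat X)$.

Every entry of the final state is within $\delta$ of the corresponding entry of $F(\hat X)$. As $\delta\to0$, $F(\hat X)\to F(X)$ uniformly. Hence $X\rightsquigarrow F(X)$. ∎

### A.2 Proof of Corollary 1

A layer with $V=0$ is the identity, so $h_L$ is nonincreasing. Networks are continuous and equivariant, so $h_L\ge f^\star$. Under Assumption 2, the risk is continuous for $L^2$ convergence under the mixture of the clients' input laws. Theorem 1, applied to this mixture, gives $\lim_Lh_L(A)\le f(F)$ for every continuous equivariant $F$. ∎

### A.3 Proof of Corollary 2

For fixed value matrices, a network depends continuously on its kernels, uniformly over bounded inputs.

(a) Take an approximating network with kernel $A$. Place its value matrices, in order, at layers whose kernels are sufficiently close to $A$. Set all other value matrices to zero.

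(b) Let $A$ be the kernel, let $A_0$ be its leading block, and put $D_\epsilon=\operatorname{diag}(I_d,\epsilon I_3)$. The input $[X,0]$ is admissible for the kernel $A_0\oplus0$. The proof of Theorem 1 therefore gives a network with that kernel that approximates $[F(X),0]$. Since $D_\epsilon AD_\epsilon\to A_0\oplus0$, the same values work with kernel $D_\epsilon AD_\epsilon$ for small $\epsilon>0$. Writing the kernel as a superscript, every state $W$ satisfies
$$
T^{A}_{D_\epsilon^{-1}VD_\epsilon}(WD_\epsilon)=T^{D_\epsilon AD_\epsilon}_V(W)\,D_\epsilon .
$$
Multiplication by $D_\epsilon$ fixes both the input $[X,0]$ and the first $d$ output columns. So the conjugated values give the same approximation with kernel $A$. ∎

### A.4 Proof of Theorem 2

Stack the $N$ sequences, so that $Y,U,Z$ have $M$ rows and $S(Y)$ is block diagonal. Let $\pi_s$ be the stationary distribution of block $s$, and put
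$$
\mathcal H(Y)=\operatorname{range}(I-S(Y))=\{x\in\mathbb R^M:\ \pi_s^\top x_{(s)}=0\text{ for all }s\},
$$
where $x_{(s)}$ is block $s$ of $x$. This space has dimension $M-N$. The next lemma is a controllability argument of Kalman type.

**Lemma 6.** *For each routing matrix $\Lambda$ there is a nonzero analytic function $\Gamma_\Lambda(Y,U)$ with the following property. If $\Gamma_\Lambda(Y,U)\ne0$, then for every initial $Z$, the final register of the write block (3) is an affine function of $\theta$ onto $\mathbb R^{M\times b}$.*

*Proof.* Let $\sigma(Y,U)$ be the sum of the squared minors of order $M-N$ of
$$
\big[S(I-S)U,\ \dots,\ S^{J-1}(I-S)U\big].\tag{8}
$$
It is nonzero exactly when the columns of (8) span $\mathcal H(Y)$. With $Y'=Y+S(Y)U\Lambda$, define
$$
\Gamma_\Lambda(Y,U)=\sigma(Y,U)\,\sigma(Y',U)\prod_s\|\pi_s(Y)-\pi_s(Y')\|^2 .
$$
We check that no factor vanishes identically.

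For a sequence with $\Delta\ne0$, the attention matrix is invertible and has a cyclic vector. The same then holds for its restriction to the invariant subspace $\pi_s^\perp$. The eigenvalues of this restriction tend to zero as the sequence tends to zero. By Lemma 1, we can thus choose $N$ such sequences successively so that these spectra are disjoint. Then $S$ is invertible on $\mathcal H(Y)$ and has a cyclic vector $x$ there. Choose $U$ with
$$
(I-S)U=\big[x,\ S^{J-1}x,\ \dots,\ S^{(b-1)(J-1)}x\big].
$$
The columns of (8) are $S^jx$ for $1\le j\le b(J-1)$, and $b(J-1)\ge M$. So $\sigma(Y,U)\ne0$.

Replacing $U$ by $\epsilon U$ does not affect the rank of (8), and it makes $Y'$ close to $Y$. So the second factor is nonzero at $(Y,\epsilon U)$ for small $\epsilon>0$.

Let $c$ be the column of $Y$ that receives the first column of $U$. Since $A_0e_c\ne0$, we may pick $a$ with $a^\top A_0e_c\ne0$. By (5), for tokens $y_i=t_ie_c+Ra$ with distinct $t_i$ and large $R$, reordering the $t_i$ can change $\pi$. So $\pi(Y_s+xe_c^\top)\ne\pi(Y_s)$ for almost every $(Y_s,x)$. When $S(Y_s)$ is invertible, some $U$ produces exactly this change. The remaining factors are therefore nonzero.

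Now suppose $\Gamma_\Lambda(Y,U)\neq0$, and write $S'=S(Y')$. The final register is
$$
(I+S')^J\Big[(I+S)^JZ+\sum_{j=1}^J(I+S)^{J-j}SU\Theta_j\Big]+\sum_{j=1}^J(I+S')^{J-j}S'U\Theta_{J+j}.
$$
Its columns are controlled independently. A column of the first sum ranges over the column span of $[SU,\dots,S^JU]$, which contains $\mathcal H(Y)$. Likewise, a column of the second sum can be any element of $\mathcal H(Y')$. Each output column thus ranges over a translate of a space containing
$$
(I+S')^J\mathcal H(Y)+\mathcal H(Y').\tag{9}
$$
For each $s$, the probability vectors $\pi_s$ and $\pi_s'=\pi_s(Y')$ differ. So some $x\in\mathcal H(Y)$ supported on block $s$ has $\pi_s'^\top x_{(s)}\ne0$. Applying $(I+S')^J$ keeps this support and multiplies that number by $2^J$. These $N$ vectors complete $\mathcal H(Y')$, so (9) equals $\mathbb R^M$. ∎

**Proof of Theorem 2.** Divide the $p=d-2b$ columns of $Y$ into $m=\lceil p/b\rceil$ nonempty groups of at most $b$ columns. For $1\le k\le m$, let $\Lambda_k$ route onto group $k$, and put $\Lambda_0=\Lambda_{m+1}=\Lambda_1$.

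We run $m+2=\lceil d/b\rceil$ write blocks, indexed by $k=0,\dots,m+1$, and exchange the roles of the two registers after each block. Block $k$ reads a register holding $U_k$, writes $U_{k+1}$ into the other register, and moves $Y_k$ to
$$
Y_{k+1}=Y_k+S(Y_k)U_k\Lambda_k .
$$
Here $(Y_0,U_0)$ comes from the input. By Lemma 6, any choice of $U_1,\dots,U_{m+2}$ can be realized provided that
$$
\Gamma_{\Lambda_k}(Y_k,U_k)\ne0\qquad(0\le k\le m+1).\tag{10}
$$
Each function in (10) is analytic in $(Y_0,U_0,\dots,U_{m+1})$. It is not identically zero, as one sees by taking $U_0=\dots=U_{k-1}=0$.

By Fubini's theorem, for almost every input, $S(Y_1)$ is invertible and (10) holds for almost every $(U_1,\dots,U_{m+1})$. Fix such an input. Also fix the unrouted columns of $U_1,\dots,U_m$ so that (10) holds for almost every choice of the remaining variables. These variables are the $p$ routed columns, $U_{m+1}$ and $U_{m+2}$.

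The map from these variables to the output $(Y_{m+2},U_{m+1},U_{m+2})$ is a smooth map $\mathbb R^{Md}\to\mathbb R^{Md}$. It sends the null set where (10) fails to a null set. It remains to show that its image has full measure.

To make $Y_{m+1}$ equal a prescribed $Y^\circ$, we set one group of columns in each of blocks $1,\dots,m$. This is possible whenever $S$ is invertible at each intermediate matrix, whose first groups come from $Y^\circ$ and whose other groups come from $Y_1$. These determinants are analytic in $Y^\circ$ and nonzero at $Y^\circ=Y_1$. So almost every $Y^\circ$ is attained.

The last step is the smooth map $(Y,U)\mapsto(Y+S(Y)U\Lambda_{m+1},U)$. It is onto: for any $Y^\star$ and $U$, the map $Y\mapsto Y^\star-S(Y)U\Lambda_{m+1}$ is continuous with bounded range, so it has a fixed point by Brouwer's theorem. Since the last step is onto and sends null sets to null sets, it sends sets of full measure to sets of full measure.

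The total depth is $\lceil d/b\rceil(2J+1)$, as claimed. If $d\ge4d_k+2$, then $b=\lfloor(d-2d_k)/2\rfloor$ is at least $d/4$, and
$$
L\le4\big(2(4M/d+1)+3\big)=32M/d+20 .
$$

For the converse, the reachable targets form the smooth image of a space of dimension at most $4d^2L$. This image is null in $\mathbb R^{Md}$ when $4d^2L<Md$. ∎

### A.5 Proof of Theorem 3

Take any input with $\Gamma_\Lambda(Y,U)\ne0$. By Lemma 6, for all labels there is a parameter that fits every sequence exactly. Let $\theta^\star$ be the one closest to $\theta^0$.

Each loss $\frac12\|Z_s(\theta)-y_s\|_F^2$ is a convex quadratic whose Hessian does not depend on the label. Let $\beta$ be the largest operator norm of these Hessians. Let $H$ be their average, and let $\mu$ be the smallest positive eigenvalue of $H$. These quantities do not depend on the labels or on the division among clients.

With $H_k=\nabla^2F_k$, we have $0\preceq H_k\preceq\beta I$ and $H=\sum_kp_kH_k$. Since $\theta^\star$ minimizes every $F_k$, the standard recursion for quadratic clients (see Charles and Konečný, 2020) becomes
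$$
\theta^{t+1}-\theta^\star=P(\theta^t-\theta^\star),\qquad P=\sum_kp_k(I-\eta H_k)^E .
$$
The eigenvalues of $I-\eta H_k$ lie in $[0,1]$, so $0\preceq P\preceq I-\eta H$. The symmetric matrix $P$ is the identity on $\ker H=\bigcap_k\ker H_k$. It therefore preserves $(\ker H)^\perp$, and has norm at most $1-\eta\mu$ there. By the choice of $\theta^\star$, the initial error lies in $(\ker H)^\perp$. Hence
$$
\hat f(\theta^t)\le\frac\beta2(1-\eta\mu)^{2t}\|\theta^0-\theta^\star\|^2\le\frac\beta\mu(1-\eta\mu)^{2t}\hat f(\theta^0).\qquad∎
$$

### A.6 Remarks on the Setting

**Remark 1.** Suppose the $\mathcal G$-translates of the support of $X$ are pairwise disjoint. Adding a suitable large positional encoding ensures this. Every Borel map on the support then extends to an equivariant one, so Theorem 1 applies to arbitrary targets.

**Remark 2.** Theorem 1 fails for linear attention with the identity feature map, whose layer is $X\mapsto X+XW^Q(XW^K)^\top XV$. By induction on the depth, the columns of $\mathcal T(X)-X$ lie in the column span of $XW^Q$. If $d_k<\min(n,d)$, such frozen networks cannot approximate even the zero map, at any depth.
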